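# A SHORT PROOF OF POSTERIOR CONSISTENCY FOR MONOTONE REGRESSION WITH SQUARED GAUSSIAN PROCESS PRIORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* This paper gives an elementary proof of the posterior consistency theorem of Lenk and Choi (2017). The setting is regression on $[0,1]$ with normal errors of unknown variance. Under the prior, the regression function is monotone and its first or second derivative is, up to sign, a squared Gaussian process. The true function obeys the restrictions of the model and has a continuous derivative of that order. One inequality, obtained by integrating over level sets, approximates the residual sum of squares uniformly over all monotone functions. Consistency is then read off from Bayes' formula, without tests, sieves, entropy bounds, or maximum likelihood theory. The proof covers the empirical $L_1$ distance for fixed designs and the Hellinger distance for random designs. It gives almost sure convergence and needs no uniform bound on the functions drawn from the prior.

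*Key words and phrases:* Hellinger distance, isotonic regression, level sets, posterior consistency, shape restriction, spectral representation.

## 1. Introduction

The direction of a response is often known before any data are collected: toxicity rises with dose, wear accumulates with use, and sales fall as prices climb. A Bayesian analysis can build this knowledge into the prior. Neelon and Dunson (2004) did so with piecewise linear functions, Shively, Sager and Walker (2009) with splines, and Lin and Dunson (2014) with projections of Gaussian processes. Lenk and Choi (2017) integrate the square of a Gaussian process once or twice. Their main asymptotic result, their Theorem 2, states that the resulting posterior is consistent.

Two routes to that theorem are available. Lenk and Choi combine the Kullback–Leibler property with uniformly consistent tests, following Schwartz (1965) and Choi and Schervish (2007). Testing also underlies contraction rates in related isotonic models (Chakraborty and Ghosal (2021), Kim and Mak (2026)). The second route, which is the closest to ours, is that of Walker and Hjort (2001), applied to monotone regression by Shively, Sager and Walker (2009). It takes a bound on the maximized likelihood from frequentist theory, bounds an integral of the square root of the likelihood, and treats the denominator of the posterior by Schwartz's argument. This account rests on the main text of Lenk and Choi (2017) and the exposition in Scott, Shively and Walker (2015). The online supplement of the former was not consulted.

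This paper replaces those steps with one observation: normal noise is nearly orthogonal to all monotone functions at once. The mean squared residual of a monotone function is therefore the true variance plus its squared distance from the true monotone function, up to a factor that tends to one uniformly. This bounds the numerator and the denominator of the posterior together. It remains only to check that the prior has the truth in its support, which follows from Parseval's identity.

The ingredients have a long history. Deducing consistency from uniform control of the likelihood goes back to Wald (1949) and, for posteriors, Berk (1966). Choi and Ramamoorthi (2008, Theorem 3.9) give a general criterion of this kind. Averages over intervals are the classical tool of isotonic regression (Brunk (1955), Hanson, Pledger and Wright (1973)), and passing from functions to their level sets is standard in empirical process theory (see Baraud (2016)). Our Lemma 1 is a crude version of the known fact that the monotone cone has logarithmic statistical dimension (Amelunxen et al. (2014)). None of these results is assumed below. The contribution is the short, complete argument assembled from these ideas.

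Section 2 specifies the model and the prior. Section 3 states the results, and Section 4 compares the proof with its predecessors. All proofs appear in full in the Supplementary Materials that follow Section 4.

## 2. Shape-Restricted Spectral Regression

The observations are

$$Y_i=f(x_i)+\xi_i,\qquad i=1,\ldots,n, \tag{2.1}$$

where $\xi_1,\xi_2,\ldots$ are independent $N(0,\sigma^2)$. The parameter is $\vartheta=(f,\sigma)$, and its true value is $\vartheta_0=(f_0,\sigma_0)$ with $\sigma_0>0$. In a *fixed design* the $x_i$ are arbitrary points of $[0,1]$, with ties allowed. In a *random design* they are independent draws from a distribution $Q$ on $[0,1]$, independent of the errors. We write $Q_n$ for the empirical distribution of the design and $\|g\|_n^2=\int g^2\,dQ_n$. The supremum norm and the Lebesgue $L_2$ norm on $[0,1]$ are $\|\cdot\|_\infty$ and $\|\cdot\|_2$.

### 2.1. The Gaussian process prior

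The functions $\varphi_0=1$ and $\varphi_j(x)=\sqrt2\cos(\pi jx)$, $j\ge1$, form an orthonormal basis of $L_2[0,1]$. Lenk and Choi take $Z=\sum_{j\ge0}\theta_j\varphi_j$. Given $(\sigma,\tau,\gamma)$, the coefficients are independent, with

$$\theta_0\sim N(0,\sigma v_0^2)\text{ truncated to }[0,\infty),\qquad \theta_j\sim N(0,\sigma\tau^2e^{-j\gamma}),\quad j\ge1, \tag{2.2}$$

where $v_0>0$ is fixed. The prior is inverse gamma for $\sigma^2$, inverse gamma or exponential for $\tau^2$, and exponential for $\gamma$. Since $\sum|\theta_j|$ has finite conditional mean, $Z$ is almost surely continuous.

### 2.2. Restrictions on the derivatives

Fix $\delta\in\{-1,1\}$. The function $f$ is determined by $\int_0^1f=0$ and one of

$$\text{(a) } f'(x)=\delta Z^2(x),\qquad \text{(b) } f'(x)=\alpha+\delta\int_0^xZ^2,\qquad \text{(c) } f'(x)=\alpha+\delta\int_0^{1-x}Z^2. \tag{2.3}$$

These are equations (3.2)–(3.4) of Lenk and Choi (2017) after differentiation. Given $(\sigma,\tau,\gamma)$, the constant $\alpha$ is independent of $Z$ and has a normal distribution truncated to $\delta\alpha\ge0$. Put $q=1$ in case (a) and $q=2$ otherwise. In every case $f$ is monotone and $q$ times continuously differentiable.

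We call $f_0$ *admissible* if it is $q$ times continuously differentiable and obeys the restrictions of the chosen model. These are $\int_0^1f_0=0$ and $\delta f_0'\ge0$, together with $\delta f_0''\ge0$ in case (b) and $\delta f_0''\le0$ in case (c). The derivatives may vanish anywhere, so functions on the boundary of the constraint set are included.

## 3. Posterior Consistency

Section 3.1 treats general priors on monotone functions, and Section 3.2 specializes to the priors of Section 2. Section 3.3 extends the argument to other shapes.

### 3.1. Priors on monotone functions

For $\epsilon>0$, the neighborhoods of interest are

$$W_{\epsilon,n}=\Big\{\vartheta:\int|f-f_0|\,dQ_n<\epsilon,\ \Big|\frac{\sigma}{\sigma_0}-1\Big|<\epsilon\Big\},\qquad H_\epsilon=\{\vartheta:d_H(p_\vartheta,p_{\vartheta_0})<\epsilon\}.$$

Here $d_H(p_\vartheta,p_{\vartheta_0})=1-\int\sqrt{p_\vartheta p_{\vartheta_0}}\,d\mu$, where $p_\vartheta$ is the density of $(x_1,Y_1)$ with respect to the product $\mu$ of $Q$ and Lebesgue measure. We write $\Pi_n$ for the posterior given $n$ observations. Statements that hold "with probability one" refer to the true distribution of the data.

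The following inequality is the key step.

**Lemma 1.** *Let $a_n=3\sigma_0(2+\log n)\sqrt{(\log n)/n}$. Under either design, with probability one, for all large $n$,*

$$\Big|\frac1n\sum_{i=1}^n\xi_i\,g(x_i)\Big|\le a_n\|g\|_n\quad\text{for every monotone } g:[0,1]\to\mathbb R.$$

The bound is homogeneous in $g$, so large functions need no separate treatment. This is why the next theorem asks only for prior support.

**Theorem 1.** *Let $\Pi$ be a prior on $C[0,1]\times(0,\infty)$ under which $f$ is almost surely monotone, and let $f_0$ be continuous and monotone. Suppose that*

$$\Pi(B_\eta)>0\ \text{ for all }\eta>0,\quad\text{where } B_\eta=\{\vartheta:\|f-f_0\|_\infty<\eta,\ |\sigma-\sigma_0|<\eta\}. \tag{3.1}$$

*Then, for every $\epsilon>0$, with probability one:*

(i) *under either design, $\Pi_n(W_{\epsilon,n}^C)\to0$ exponentially fast;*

(ii) *under a random design, $\Pi_n(H_\epsilon^C)\to0$ exponentially fast.*

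### 3.2. Squared Gaussian process priors

**Theorem 2.** *Let $\Pi$ be any of the priors of Section 2, and let $f_0$ be admissible. Then (3.1) holds, and hence so do conclusions* (i) *and* (ii) *of Theorem 1. The same is true for $\Pi$ conditioned on $\|f\|_\infty\le M$, for any $M>0$ with $\|f_0\|_\infty\le M$.*

This contains Theorem 2 of Lenk and Choi (2017), which asserts both limits in probability and assumes that $f$ is uniformly bounded. The last sentence of our statement covers that assumption, and the rest shows that it can be dropped. Their statement leaves implicit that $f_0$ obeys the restrictions of the model. Some such condition is necessary: a posterior carried by increasing functions cannot recover a strictly decreasing $f_0$ under a uniform design.

### 3.3. Piecewise monotone functions

Call a function *$m$-piece monotone* if $[0,1]$ can be split into at most $m$ intervals on each of which it is monotone. The intervals may depend on the function. For example, U-shaped functions are 2-piece monotone. The next result is not needed for Theorem 2.

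**Theorem 3.** *For fixed $m$, Theorem 1 holds with "$m$-piece monotone" in place of "monotone". In particular, let $f^{(q)}=\delta Z^2$ for any $q\ge1$, with $Z$ and $\sigma$ as in Section 2.1, and let $f_0^{(q)}$ be continuous with $\delta f_0^{(q)}\ge0$. Suppose that, given $(\sigma,\tau,\gamma)$, the vector $(f(0),\ldots,f^{(q-1)}(0))$ is independent of $Z$ and has its true value in its support. Then* (i) *and* (ii) *hold.*

## 4. Conclusion

The proof of Theorem 2 uses the normal tail bound, the Borel–Cantelli lemma, the strong law of large numbers, and Parseval's identity. The Hellinger statement also uses the classical Glivenko–Cantelli theorem.

Compared with the testing route, there is no general consistency theorem to invoke and no test to construct. Compared with the route of Walker and Hjort, the short proof of Lemma 1 takes the place of maximum likelihood theory. Because it yields a two-sided approximation of the likelihood, the square-root integral and Schwartz's bound on the denominator are not needed either. The support condition is checked through the $L_2$ norm of $Z$, so it requires no sample path estimates for Gaussian processes.

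The argument has limits. It concerns the model (2.1) and the full series for $Z$, as does the original theorem. We have not treated the partially linear additive model or a series truncated at a fixed length, and we make no claim about contraction rates.

## Supplementary Materials

### S1. Proof of Lemma 1

By conditioning, we may take the design to be fixed. Call a set of indices a *block* if it has the form $\{i\le n:x_i\in I\}$ for an interval $I$. A nonempty block is determined by its smallest and largest design points, so there are at most $n^2$ of them. Put $\lambda=3\sigma_0\sqrt{\log n}$. By the normal tail bound, a given block $A$ violates

$$\Big|\sum_{i\in A}\xi_i\Big|\le\lambda\sqrt{|A|} \tag{S.1}$$

with probability at most $2n^{-9/2}$. Since $\sum n^{-5/2}<\infty$, the Borel–Cantelli lemma shows that, with probability one, (S.1) holds for all blocks once $n$ is large.

Let $g$ be monotone. The claim is trivial if $\|g\|_n=0$, so rescale to $\sum_i g(x_i)^2=1$. For $t>0$ the sets $A_t^\pm=\{i:\pm g(x_i)>t\}$ are blocks with at most $\min(n,t^{-2})$ elements. Since $|g(x_i)|\le1$,

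$$g(x_i)=\int_0^1\big[\mathbf 1(i\in A_t^+)-\mathbf 1(i\in A_t^-)\big]\,dt.$$

Multiplying by $\xi_i$, summing, and applying (S.1) gives

$$\Big|\sum_{i=1}^n\xi_i\,g(x_i)\Big|\le2\lambda\int_0^1\min(\sqrt n,\,1/t)\,dt=\lambda(2+\log n).$$

As $\|g\|_n=n^{-1/2}$, this is the assertion. ∎

### S2. Proof of Theorem 1(i)

For monotone $f$, put $d=\|f-f_0\|_n$ and $S=n^{-1}\sum_i\{Y_i-f(x_i)\}^2$. Expand the square and apply Lemma 1 to $f$ and to $f_0$. Since $\|f\|_n+\|f_0\|_n\le d+2\|f_0\|_\infty$, we obtain for all large $n$

$$|S-(\sigma_0^2+d^2)|\le\Big|\frac1n\sum_{i=1}^n\xi_i^2-\sigma_0^2\Big|+2a_n(d+2\|f_0\|_\infty).$$

Divide by $\sigma_0^2+d^2$. The first term tends to zero by the strong law, $a_n\to0$, and $(d+2\|f_0\|_\infty)/(\sigma_0^2+d^2)$ is bounded over $d\ge0$. Hence, with probability one,

$$r:=\log\frac{S}{\sigma_0^2+d^2}\longrightarrow0\quad\text{uniformly over all monotone } f. \tag{S.2}$$

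The rest of the argument is deterministic. The likelihood is proportional to $e^{-n\ell/2}$, where

$$\ell=\log\frac{\sigma^2}{\sigma_0^2}+\frac{S}{\sigma^2}-1,\qquad S=e^r(\sigma_0^2+d^2). \tag{S.3}$$

Put $u=\log(1+d^2/\sigma_0^2)$ and $v=\log(S/\sigma^2)$. Then

$$\log\frac{\sigma^2}{\sigma_0^2}=u-v+r,\qquad \ell=u+(e^v-1-v)+r. \tag{S.4}$$

Both $u$ and $e^v-1-v$ are nonnegative. If $\ell\le4c$ and $|r|\le c$, each is therefore at most $5c$. As $c\downarrow0$, these bounds force $u,v,r\to0$, and so $d\to0$ and $\sigma\to\sigma_0$. Thus there is $c>0$, depending only on $\epsilon$ and $\sigma_0$, such that

$$\ell\le4c\ \text{ and }\ |r|\le c\quad\Longrightarrow\quad d<\epsilon\ \text{ and }\ |\sigma/\sigma_0-1|<\epsilon.$$

The right side implies $\vartheta\in W_{\epsilon,n}$, because $\int|f-f_0|\,dQ_n\le d$.

By (S.3), $\ell$ is a fixed continuous function of $(d,\sigma,r)$ that vanishes at $(0,\sigma_0,0)$. So there is $\eta\in(0,c)$ such that $\ell\le2c$ whenever $d$, $|\sigma-\sigma_0|$ and $|r|$ are all less than $\eta$.

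For large $n$, (S.2) gives $|r|<\eta$ for every monotone $f$. Among such $f$, we then have $\ell>4c$ outside $W_{\epsilon,n}$ and $\ell\le2c$ on $B_\eta$. Bayes' formula gives

$$\Pi_n(W_{\epsilon,n}^C)\le\frac{\int_{W_{\epsilon,n}^C}e^{-n\ell/2}\,d\Pi}{\int_{B_\eta}e^{-n\ell/2}\,d\Pi}\le\frac{e^{-2cn}}{e^{-cn}\,\Pi(B_\eta)}=\frac{e^{-cn}}{\Pi(B_\eta)}.\qquad∎$$

### S3. Proof of Theorem 1(ii)

We show that $H_\epsilon$ eventually contains the monotone members of some $W_{\epsilon',n}$. Integrating over the response gives

$$d_H=1-\rho\int\exp\Big\{-\frac{(f-f_0)^2}{4(\sigma^2+\sigma_0^2)}\Big\}\,dQ,\qquad \rho=\Big(\frac{2\sigma\sigma_0}{\sigma^2+\sigma_0^2}\Big)^{1/2}\le1.$$

Since $1-\rho\le1-\rho^2\le(\sigma/\sigma_0-1)^2$ and $1-e^{-y^2}\le\min(1,|y|)$,

$$d_H\le\Big(\frac{\sigma}{\sigma_0}-1\Big)^2+\frac1{2\sigma_0}\int\min(2\sigma_0,|f-f_0|)\,dQ. \tag{S.5}$$

Let $D_n=\sup_I|Q_n(I)-Q(I)|$, the supremum being over all intervals. The Glivenko–Cantelli theorem states that $D_n\to0$ with probability one. For monotone $f$, the set

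$$E_t=\{x:f_0(x)\le t<f(x)\}\cup\{x:f(x)\le t<f_0(x)\}$$

is a union of two disjoint intervals, possibly empty. Hence $Q(E_t)\le Q_n(E_t)+2D_n$.

Put $K=\|f_0\|_\infty+2\sigma_0$. The integral $\int_{-K}^K\mathbf 1(x\in E_t)\,dt$ is the length of the part of $[-K,K]$ between $f_0(x)$ and $f(x)$. It is at least $\min(2\sigma_0,|f(x)-f_0(x)|)$ and at most $|f(x)-f_0(x)|$. By Fubini's theorem,

$$\int\min(2\sigma_0,|f-f_0|)\,dQ\le\int_{-K}^KQ(E_t)\,dt\le\int|f-f_0|\,dQ_n+4KD_n. \tag{S.6}$$

Choose $\epsilon'>0$ with $\epsilon'^2+\epsilon'/(2\sigma_0)<\epsilon$. By (S.5) and (S.6), for all large $n$, every $\vartheta\in W_{\epsilon',n}$ with monotone $f$ lies in $H_\epsilon$. Now apply part (i). ∎

### S4. Proof of Theorem 2

An admissible $f_0$ satisfies (2.3) with $(Z,\alpha)$ replaced by $(z,\alpha_0)$, where

- in case (a), $z=|f_0'|^{1/2}$, and we set $\alpha=\alpha_0=0$;
- in case (b), $z=|f_0''|^{1/2}$ and $\alpha_0=f_0'(0)$;
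- in case (c), $z(x)=|f_0''(1-x)|^{1/2}$ and $\alpha_0=f_0'(1)$.

The continuous function $f-f_0$ has integral zero, so it vanishes somewhere. Therefore

$$\|f-f_0\|_\infty\le\int_0^1|f'-f_0'|\le|\alpha-\alpha_0|+\int_0^1|Z^2-z^2|. \tag{S.7}$$

By the Cauchy–Schwarz inequality, the last integral is at most $\|Z-z\|_2(\|Z-z\|_2+2\|z\|_2)$.

Condition on $(\sigma,\tau,\gamma)$ and fix $\kappa>0$. Let $b_j=\int_0^1z\varphi_j$, and note that $b_0\ge0$. Parseval's identity gives $\sum b_j^2<\infty$ and

$$\|Z-z\|_2^2=\sum_{j\le J}(\theta_j-b_j)^2+\sum_{j>J}(\theta_j-b_j)^2.$$

The second sum has mean $\sum_{j>J}(\sigma\tau^2e^{-j\gamma}+b_j^2)$. Choose $J$ so that this mean is less than $\kappa$. The second sum is then less than $\kappa$ with positive probability. So is the first, because $(\theta_0,\ldots,\theta_J)$ has a positive density on $[0,\infty)\times\mathbb R^J$, which contains $(b_0,\ldots,b_J)$. So is $|\alpha-\alpha_0|$, because $\delta\alpha_0\ge0$.

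These three events are independent. Taking $\kappa$ small and using (S.7), we get

$$\Pi(\|f-f_0\|_\infty<\eta\mid\sigma,\tau,\gamma)>0\quad\text{for all }\eta,\sigma,\tau,\gamma>0. \tag{S.8}$$

Integrating over the event $|\sigma-\sigma_0|<\eta$, which has positive prior probability, proves (3.1).

For the conditioned prior, choose $s\in(0,1)$ with $2sM<\eta$. The function $(1-s)f_0$ is admissible, and $\|f-(1-s)f_0\|_\infty<sM$ implies both $\|f\|_\infty<M$ and $\|f-f_0\|_\infty<\eta$. Applying (3.1) to $(1-s)f_0$ with radius $sM$ gives $\Pi(B_\eta\cap\{\|f\|_\infty\le M\})>0$. Thus the conditioned prior also satisfies (3.1). Both priors are carried by monotone functions, so Theorem 1 applies. ∎

### S5. Proof of Theorem 3

Monotonicity was used only to describe level sets. For $m$-piece monotone functions, each $A_t^\pm$ in S1 is a union of at most $m$ disjoint blocks, and each $E_t$ in S3 is a union of at most $2m^2$ disjoint intervals. So S1–S3 hold with $ma_n$ in place of $a_n$ and $m^2D_n$ in place of $D_n$.

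A function whose $q$th derivative is continuous and of one sign is $2^{q-1}$-piece monotone. Indeed, its derivative of order $q-1$ is monotone, and each further integration at most doubles the number of pieces. With $z=|f_0^{(q)}|^{1/2}$, Taylor's formula gives

$$\|f-f_0\|_\infty\le\sum_{k<q}|f^{(k)}(0)-f_0^{(k)}(0)|+\int_0^1|Z^2-z^2|.$$

Using this in place of (S.7), the argument of S4 gives (S.8) and hence (3.1). ∎

## References

Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* **3**, 224-294.

Baraud, Y. (2016). Bounding the expectation of the supremum of an empirical process over a (weak) VC-major class. *Electron. J. Statist.* **10**, 1709-1728.

Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.* **37**, 51-58.

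Brunk, H. D. (1955). Maximum likelihood estimates of monotone parameters. *Ann. Math. Statist.* **26**, 607-616.

Chakraborty, M. and Ghosal, S. (2021). Convergence rates for Bayesian estimation and testing in monotone regression. *Electron. J. Statist.* **15**, 3478-3503.

Choi, T. and Ramamoorthi, R. V. (2008). Remarks on consistency of posterior distributions. *IMS Collections* **3**, 170-186.

Choi, T. and Schervish, M. J. (2007). On posterior consistency in nonparametric regression problems. *J. Multivariate Anal.* **98**, 1969-1987.

Hanson, D. L., Pledger, G. and Wright, F. T. (1973). On consistency in monotonic regression. *Ann. Statist.* **1**, 401-421.

Kim, J. and Mak, S. (2026). Isotonic surrogate modeling for computer experiments with many input variables. arXiv:2609.35354.

Lenk, P. J. and Choi, T. (2017). Bayesian analysis of shape-restricted functions using Gaussian process priors. *Statist. Sinica* **27**, 43-69.

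Lin, L. and Dunson, D. B. (2014). Bayesian monotone regression using Gaussian process projection. *Biometrika* **101**, 303-317.

Neelon, B. and Dunson, D. B. (2004). Bayesian isotonic regression and trend analysis. *Biometrics* **60**, 398-406.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4**, 10-26.

Scott, J. G., Shively, T. S. and Walker, S. G. (2015). Nonparametric Bayesian testing for monotonicity. *Biometrika* **102**, 617-630.

Shively, T. S., Sager, T. W. and Walker, S. G. (2009). A Bayesian approach to non-parametric monotone function estimation. *J. Roy. Statist. Soc. Ser. B* **71**, 159-175.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* **20**, 595-601.

Walker, S. and Hjort, N. L. (2001). On Bayesian consistency. *J. Roy. Statist. Soc. Ser. B* **63**, 811-821.
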